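# A Sharp Recovery Threshold for the Min-Min Method in Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) estimates a sparse vector by optimizing the variances of a Gaussian prior. Under inverse-gamma hyperpriors, the Min-Min method of Wang et al. (2024) approaches stationary points of the SBL objective from every starting point. However, a stationary point need not be close to the signal. We determine when the method also *recovers the signal* from every starting point. For an $n\times m$ Gaussian dictionary and a noiseless $k$-sparse signal with entries of equal magnitude, there is a sharp threshold at

$$n=(\sqrt3-\sqrt2)\sqrt{mk\log(m/n)}.$$

Above it, an explicit hyperprior that uses neither the sparsity nor the noise level makes every stationary point consistent. Below it, every choice of the hyperprior parameters leaves an open set of starting points from which the method misses the entire support. The obstruction is one of optimization, because the global minimizer is already consistent when $n\gg k\log^3m$. The results extend to noisy measurements.

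## 1. Introduction

SBL (Tipping, 2001) seeks a sparse weight vector in the model

$$y=\Phi w+\varepsilon, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ is an overcomplete dictionary and $\varepsilon$ is Gaussian noise. Each weight receives a Gaussian prior with its own variance. These variances and the noise level are then fitted by minimizing a nonconvex objective.

Wang et al. (2024) place an inverse-gamma hyperprior with shape $a_0$ and scale $b_0$ on all the variances. They minimize the resulting objective by a closed-form Min-Min iteration. Their convergence theorem holds for every starting point, and their experiments show good sparse recovery. This suggests a question that links the two findings:

> When can $(a_0,b_0)$ be chosen so that the Min-Min method recovers $w$ from every starting point?

One might expect the answer to be $n\approx k\log m$, up to logarithms, for a $k$-sparse signal. We show that the required number of measurements instead grows like the square root of the dictionary size. The paper makes three contributions:

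1. We give an explicit choice of $b_0$ under which every stationary point, saddle points included, recovers $w$ above a threshold of order $\sqrt{mk\log(m/n)}$.

2. We prove a converse over all $(a_0,b_0)$. For signals with entries of equal magnitude, it matches the first result including the constant.

3. We show that the global minimizer recovers $w$ once $n\gg k\log^3m$. Hence global optimization and optimization from an arbitrary start have polynomially different sample complexities.

### 1.1. Related Work

To our knowledge, the number of measurements that makes all stationary points of this objective accurate has not been studied. The closest work falls into four groups.

**Convergence of SBL Algorithms:** Wipf & Nagarajan (2007), Yu et al. (2024), Wang et al. (2024) and Balaji et al. (2026) analyze SBL updates through surrogate functions. Their guarantees concern descent and convergence, not the distance to $w$.

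**Recovery Without a Hyperprior:** Wipf & Rao (2004) show that local minimizers of the marginal likelihood are sparse. Wipf et al. (2011) exclude spurious ones in the noiseless case when the weights have widely separated magnitudes. Ament & Gomes (2021) give recovery guarantees for a limiting form of coordinate ascent. Xiao & Slock (2026) characterize regular stationary branches for Gaussian dictionaries with $m$ proportional to $n$. In all these works a variance can be exactly zero, so the mechanism studied here is absent.

**Hyperpriors:** Faul & Tipping (2001) analyze the objective one coordinate at a time. Pedersen et al. (2015) and Li et al. (2025) extend this analysis to gamma and generalized gamma hyperpriors. Li et al. also observe that an inverse-gamma hyperprior keeps every variance positive. The number $T(c)$ below is a one-coordinate pruning level of this kind, and we claim no novelty for it. Our subject is the joint effect of $m$ small positive variances.

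**Nonconvex Penalties:** Loh & Wainwright (2015) show that all stationary points of suitable penalized estimators are accurate when $n\gtrsim k\log m$. Zhang et al. (2017) construct designs on which every separable penalty has a bad local minimizer. Our objective is not separable, and our lower bound holds on Gaussian designs, where the Lasso is consistent for $n\gg k\log m$.

## 2. Methodology

### 2.1. Framework of SBL

Let $\phi_1,\dots,\phi_m$ be the columns of $\Phi$. For positive $\gamma_1,\dots,\gamma_m$ and $\lambda$, put $\Gamma=\mathrm{diag}(\gamma)$ and $\Pi=\lambda I+\Phi\Gamma\Phi^T$. The objective of Wang et al. (2024, Eq. 11) is

$$\mathcal L(\gamma,\lambda)=\log|\Pi|+y^T\Pi^{-1}y+\sum_{j=1}^m f(\gamma_j)+f(\lambda),\qquad f(t)=c\log t+\frac{c\beta}{t}. \tag{2}$$

Here $c=2a_0+2$, and $\beta=b_0/(a_0+1)$ is the mode of the hyperprior. We allow every $c>0$. This also covers maximization over log-variances as in Tipping (2001), for which $c=2a_0$ and $\beta=b_0/a_0$. Define

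$$p=\Pi^{-1}y,\qquad q_j=\phi_j^Tp,\qquad s_j=\phi_j^T\Pi^{-1}\phi_j,\qquad \mu_j=\gamma_jq_j.$$

The posterior mean $\mu$ is the estimate of $w$.

### 2.2. Analysis of $\mathcal L(\gamma,\lambda)$

The partial derivatives of (2) are

$$\partial_{\gamma_j}\mathcal L=s_j-q_j^2+f'(\gamma_j),\qquad \partial_\lambda\mathcal L=\operatorname{tr}\Pi^{-1}-\|p\|^2+f'(\lambda). \tag{3}$$

The function $f$ is minimized at $\beta$ and is strictly concave on $(2\beta,\infty)$. Its largest slope is $f'(2\beta)=c/(4\beta)$.

We also use the rank-one formula of Faul & Tipping (2001). Adding $t\,uu^T$ to a positive definite $\Pi$ changes $\log|\Pi|+y^T\Pi^{-1}y$ by

$$\log(1+ts)-\frac{tQ^2}{1+ts},\qquad s=u^T\Pi^{-1}u,\quad Q=u^T\Pi^{-1}y. \tag{4}$$

The constants in our results are

$$T=T(c)=(\sqrt c+\sqrt{c+1})^2,\qquad \kappa(c)=\frac{c}{2T(c)}.$$

The function $\kappa$ is increasing, and $\kappa(2)=5-2\sqrt6=(\sqrt3-\sqrt2)^2$. Two elementary inequalities will give the sharp constant.

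**Lemma 2.1.** *For $x>0$ and $0<\alpha\le1$,*

$$\Big(c+\frac{x}{1+x}\Big)\Big(\alpha x+\frac1\alpha\Big)^2\ge Tx,$$

*with equality at $\alpha=1$ and $x=x_*:=\sqrt{c/(c+1)}$.*

*Proof.* If $x\le1$, then $\alpha x+1/\alpha\ge1+x$. The left side divided by $x$ is therefore at least $2c+1+c/x+(c+1)x$, whose minimum $T$ is attained at $x_*$. If $x\ge1$, the left side is at least $4x(c+1/2)\ge Tx$. □

**Lemma 2.2.** *Let $Y,d_1\ge0$ and $0\le d_2\le Y$. Put $N=d_1(Y+d_1)$ and $U=d_2(Y-d_2)$. Then*

$$\inf_{0<\alpha\le1}(\alpha N+U/\alpha)\le Y(d_1+d_2).$$

*Proof.* If $U\le N$, the infimum is $2\sqrt{NU}\le d_1(Y-d_2)+d_2(Y+d_1)=Y(d_1+d_2)$. If $U>N$, then $d_2>d_1$, and $\alpha=1$ gives $Y(d_1+d_2)+d_1^2-d_2^2$. □

### 2.3. The Min-Min Method

In our notation, one iteration of the method is

$$\gamma_j^+=\sqrt{\frac{\mu_j^2+c\beta}{s_j+c/\gamma_j}},\qquad \lambda^+=\sqrt{\frac{\|y-\Phi\mu\|^2+c\beta}{\operatorname{tr}\Pi^{-1}+c/\lambda}}. \tag{5}$$

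We use two facts from Wang et al. (2024, Section 2.3 and Theorem 3.1). First, (5) minimizes a convex majorant of $\mathcal L$ that is tight at the current point. Thus $\mathcal L$ does not exceed its current value anywhere on the segment to the next iterate. Second, every limit point of the iterates is stationary. Limit points exist because the sublevel sets of $\mathcal L$ are compact subsets of the open orthant.

## 3. Theoretical Analysis

Let $\phi_0,\phi_1,\dots,\phi_m$ be independent $\mathcal N(0,I_n)$ vectors, and let $\varepsilon=\sigma\phi_0$ with $\sigma\ge0$. The signal $w$ is deterministic, with support $S$ of size $k\ge1$. Its smallest and largest nonzero magnitudes are $w_{\min}$ and $w_{\max}$. Put

$$E=\|w\|^2+\sigma^2,\qquad \ell=\log(m/n).$$

Throughout, $n\to\infty$ with

$$m\ge n\log n,\qquad k\log^3m=o(n),\qquad \sigma=O(\|w\|). \tag{6}$$

"With high probability" means with probability tending to one. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over the points in question.

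**Theorem 3.1.** *Fix $c>0$ and $\delta>0$, and set*

$$\beta=\frac{2(1+\delta)^2\,\ell\,\|y\|^2}{T(c)\,nm}. \tag{7}$$

*The following hold with high probability.*

*(a) Every global minimizer of $\mathcal L$ satisfies $\|\mu-w\|=o(\|w\|)$.*

*(b) If*

$$\liminf\frac{n^2w_{\min}^2}{Em\ell}>(1+\delta)^2\kappa(c), \tag{8}$$

*then every stationary point of $\mathcal L$ satisfies $\|\mu-w\|=o(\|w\|)$. In particular, so does every limit point of the Min-Min method, from every starting point.*

The rule (7) requires neither $k$ nor $\sigma$. The next theorem shows that its sample requirement cannot be improved by other hyperprior parameters.

**Theorem 3.2.** *Fix $c_0>0$ and suppose that*

$$\limsup\frac{n^2w_{\max}^2}{Em\ell}<\kappa(c_0). \tag{9}$$

*Let $c\ge c_0$ and $\beta>0$ be arbitrary measurable functions of $(n,m,w,\sigma,y)$. With high probability there is an open set $\mathcal U$ that contains a local minimizer of $\mathcal L$, is mapped into itself by (5), and on which*

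$$\|\mu_S\|\le 3\,\frac nm\sqrt E=o(\|w\|).$$

The proofs are given in Appendices B and C. Taking $c_0=2$ in Theorem 3.2, and small $a_0$ and $\delta$ in Theorem 3.1, answers the question of Section 1.

**Corollary 3.3.** *Suppose that the nonzero entries of $w$ have equal magnitude and that*

$$\frac{n^2}{mk\,(1+\sigma^2/\|w\|^2)\log(m/n)}\to\Lambda\in[0,\infty].$$

*If $\Lambda>5-2\sqrt6$, there are constants $a_0,\delta>0$ such that, with high probability, the Min-Min method with (7) attains $\|\mu-w\|=o(\|w\|)$ from every starting point.*

*If $\Lambda<5-2\sqrt6$, then for every choice of $a_0,b_0>0$, with high probability there is a nonempty open set of starting points from which all iterates satisfy $\|\mu-w\|\ge(1-o(1))\|w\|$.*

## 4. Connection to Smoothing in Reweighted $\ell_2$ Minimization

This section interprets the threshold informally and is not used in the proofs.

Wang et al. (2024) identify their method with an iteratively reweighted $\ell_2$ scheme. By (3), its stationary weights satisfy $\gamma_j=(\mu_j^2+2b_0)/(c+\gamma_js_j)$. Thus $2b_0$ is a smoothing constant, which holds every inactive variance near $\beta$. Together, the inactive columns add about $m\beta I$ to $\Pi$, and so they act as extra noise.

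This creates two different levels for the squared correlation $Q^2$ in (4). An inactive column is forced to enter only if $Q^2$ exceeds the largest slope $c/(4\beta)$ of the hyperprior term. An active column can remain as long as $Q^2$ exceeds about $Tn/(m\beta)$. The ratio of these levels is $cm/(4Tn)$, which does not depend on $\beta$.

The squared correlation of a true column with $y/\|y\|$ is about $nw_i^2/E$. About $n$ wrong columns reach $2\ell$ by chance. A true column can therefore be forced in while wrong columns are forced out only if

$$\frac{nw_i^2/E}{2\ell}>\frac{cm}{4Tn},$$

which is the threshold of Section 3.

## 5. Discussion and Limitation

We have located the point at which the global convergence of the Min-Min method becomes a recovery guarantee. Below it, no tuning of the inverse-gamma hyperprior makes the starting point irrelevant. Since $\kappa$ is increasing, a small shape parameter is best. The scale, in contrast, should be matched to the data as in (7).

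The two theorems match when the nonzero entries have equal magnitude. For general signals, the resulting bounds on $n$ differ by the factor $w_{\max}/w_{\min}$. Theorem 3.2 allows the hyperprior to depend on $y$, but not otherwise on $\Phi$, and it does not show that any particular initialization fails. Under (7), the fitted $\lambda$ lies below $\beta$ and should not be read as an estimate of $\sigma^2$. Finally, the results are asymptotic with $m/n\to\infty$, so they make no prediction for the small experiments of Wang et al. (2024).

## A. Properties of the Gaussian Dictionary

Call the columns indexed by $S^c=\{1,\dots,m\}\setminus S$ *null*, and collect them in a matrix $Z$. Let $H=\operatorname{span}\{\phi_i:i\in S\cup\{0\}\}$. Matrix errors are in operator norm, and $C$ denotes a constant that may change from line to line.

**Lemma A.1.** *For each fixed $K$, the following hold with high probability.*

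- **(G1)** *$\Phi\Phi^T=m(I+o(1))$, and $\|\phi_j\|^2=n(1+o(1))$ for all $j$. The Gram matrix of $(\phi_i)_{i\in S\cup\{0\}}$ is $n(I+o(1))$. In particular, $\|y\|^2=nE(1+o(1))$.*
- **(G2)** *$\|\Phi_B\|^2\le C\big(n+|B|\log(em/|B|)\big)$ for all nonempty $B$.*
- **(G3)** *For all $|B|\le Kn/\ell$, at most $O(\sqrt\ell)$ singular values of $\Phi_B$ lie below $(1-\ell^{-1/4})\sqrt n$.*
- **(G4)** *$\|Z^Tu\|_\infty\ge(1-o(1))\sqrt{2\ell}\,\|u\|$ for all $u$.*
- **(G5)** *$\|z-Z\theta\|+\sqrt{2\ell}\,\|\theta\|_1\ge(1-o(1))\sqrt{\|z\|^2+n\|\theta\|^2}$ for all $z\in H$ and all $\theta$.*

Properties (G4) and (G5) are versions of estimates of Gluskin (1989) and Raskutti et al. (2010). We prove them because we need the constants.

*Proof.* The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Union bounds give (G1) and (G2).

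For (G3), fix $B$. The matrices with smallest singular value at least $(1-\ell^{-1/4}/2)\sqrt n$ have Gaussian measure at least $1/2$. By Gaussian concentration, $\Phi_B$ is within Frobenius distance $t$ of this set with probability at least $1-e^{-t^2/2}$. There are $e^{O(n)}$ sets $B$, so $t=C\sqrt n$ works for all of them. The vector of singular values is 1-Lipschitz in Frobenius norm (Mirsky's inequality). Hence the number of exceptional singular values is at most $t^2/(\ell^{-1/4}\sqrt n/2)^2=O(\sqrt\ell)$.

For the last two properties we use Gordon's inequality in the following form (Thrampoulidis et al., 2015). Let $G,g,g'$ have independent standard Gaussian entries, let $x,u$ range over compact sets, and let $\psi$ be continuous. Then

$$\mathbb P\Big(\min_x\max_u\ u^TGx+\psi(x,u)<t\Big)\le2\,\mathbb P\Big(\min_x\max_u\ \|x\|g^Tu+\|u\|g'^Tx+\psi(x,u)\le t\Big).$$

For (G4), take $G=Z^T$, $\|x\|=1$, $\|u\|_1\le1$ and $\psi=0$. On the right side, choose $u$ equal to $1/n$ on the $n$ largest entries of $g$ and zero elsewhere. The value is at least the $n$th largest entry of $g$ minus $\|g'\|/\sqrt n$. With high probability this is $(1-o(1))\sqrt{2\ell}$.

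For (G5), take $G=[\phi_0,\Phi]$, $\|x\|=\|u\|=1$ and $\psi=\sqrt{2\ell}\,\|x_{S^c}\|_1$. The value on the right side is at least

$$\|g\|-\|g'_{S\cup\{0\}}\|-\big\|(|g'|-\sqrt{2\ell})_+\big\|.$$

The square of the last term has expectation $O(me^{-\ell}\ell^{-3/2})=o(n)$. Thus $\|Gx\|+\sqrt{2\ell}\,\|x_{S^c}\|_1\ge(1-o(1))\sqrt n\,\|x\|$ for all $x$, with high probability. Together with (G1), this gives (G5). □

## B. Proof of Theorem 3.1

*Proof.* We work on the event of Lemma A.1 and consider any stationary point. Parts (i)–(iii) do not use (8).

Put $\tau=m\beta$ and $Y=\|y\|$. By (7),

$$\sqrt{Tn\tau}=(1+\delta)\sqrt{2\ell}\,Y,\qquad \tau\asymp\ell E. \tag{10}$$

Let $h_j=\gamma_js_j\in[0,1]$ and $v_j=\gamma_jq_j^2$. Then (3) gives

$$v_j=h_j+c(1-\beta/\gamma_j). \tag{11}$$

**(i) The small variances act as white noise.** Since $v_j\ge0$, we have $\gamma_j\ge c\beta/(c+h_j)$. Using $h_j\le1$ and (G1), we get $\Pi\succeq\tau I/C$, and hence $s_j=O(n/\tau)$. If $\gamma_j\le\beta$, it follows that $h_j=O(n/m)$. Therefore

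$$\gamma_j\ge(1-o(1))\beta\ \text{ for all } j,\qquad \Pi\succeq\big(\lambda+(1-o(1))\tau\big)I. \tag{12}$$

Consequently

$$V:=y^Tp=\lambda\|p\|^2+\sum_jv_j=O(Y^2/\tau)=O(n/\ell).$$

Define

$$B=\{j:\gamma_j>(1+1/\ell)\beta\},\qquad A=\{j:\gamma_j>\tau/(n\ell^2)\}.$$

On $B$ we have $v_j\ge c/(\ell+1)$, so $|B|=O(n)$. Then (G2) gives $\|\Phi_B\|^2=O(n\ell)$. Since $\tau/(n\ell^2)=\beta e^\ell/\ell^2\gg\beta$, we have $A\subseteq B$ and $v_j=c+h_j-o(1)$ on $A$. Thus $|A|=O(n/\ell)$.

The columns outside $B$ have variances $(1+o(1))\beta$. By (G1) and $n\ell=o(m)$, they contribute $\tau(I+o(1))$ to $\Pi$. The columns in $B\setminus A$ contribute a matrix of norm $O(\tau/\ell)$. It follows that $\operatorname{tr}\Pi^{-1}\ge(n-|A|)/(\lambda+2\tau)$.

On the other hand, $\|p\|^2\le V/(\lambda+\tau/2)$ and $V=o(n)$. By (3), $f'(\lambda)<0$, so $\lambda<\beta$. We conclude that

$$\Pi=R+\Phi_A\Gamma_A\Phi_A^T,\qquad R=\tau(I+o(1)).$$

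Put $r=\tau p$, so that $\|r\|=O(Y)$. The identity $y=\Pi p$ yields

$$y-\Phi_A\mu_A=r+o(Y),\qquad y^Tr=\|r\|^2+\tau\sum_{j\in A}v_j+o(Y^2). \tag{13}$$

Finally, $\|\mu_{A^c}\|^2=\sum_{j\notin A}\gamma_jv_j\le\tau V/(n\ell^2)=o(E)$.

**(ii) The active null coefficients satisfy an $\ell_1$ bound.** For $j\in A$, put $x_j=n\gamma_j/\tau$. Let $X=\operatorname{diag}(x_j)$ and $G=(\tau/n)\Phi_A^TR^{-1}\Phi_A$. By the Woodbury identity, $1-h_j$ is the $j$th diagonal entry of $(I+X^{1/2}GX^{1/2})^{-1}$.

By (G3), there is $G'\succeq(1-o(1))I$ such that $G'-G$ is positive semidefinite of rank $O(\sqrt\ell)$. The matrix

$$(I+X^{1/2}GX^{1/2})^{-1}-(I+X^{1/2}G'X^{1/2})^{-1}$$

lies between $0$ and $I$ and has rank $O(\sqrt\ell)$. Its trace is therefore $O(\sqrt\ell)$, so at most $O(\ell)$ of its diagonal entries exceed $\ell^{-1/2}$. For all other $j\in A$, we obtain

$$v_j\ge(1-o(1))\Big(c+\frac{x_j}{1+x_j}\Big).$$

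Since $n\mu_j^2=\tau x_jv_j$, Lemma 2.1 gives, for these $j$ and all $\alpha\in(0,1]$,

$$\alpha n\mu_j^2+\tau v_j/\alpha=\tau v_j(\alpha x_j+1/\alpha)\ge(1-o(1))\sqrt{Tn\tau}\,|\mu_j|.$$

Let $\theta\in\mathbb R^{S^c}$ equal $\mu$ on $A\setminus S$ and zero elsewhere. Put $N=n\|\theta\|^2$ and $U=\tau\sum_{j\in A\setminus S}v_j$. The exceptional indices contribute $O(\ell\|\theta\|)=o(\sqrt N)$ to $\sqrt{2\ell}\,\|\theta\|_1$. Summing over the others and using (10), we get

$$\sqrt{2\ell}\,\|\theta\|_1\le\frac{1+o(1)}{(1+\delta)Y}\inf_{0<\alpha\le1}(\alpha N+U/\alpha)+o(\sqrt N). \tag{14}$$

**(iii) The active null coefficients are negligible.** Let $S_1=S\cap A$, and let $P$ be the orthogonal projection onto the range of $\Phi_{S_1}$. On $A$ we have $q_j^2=v_j/\gamma_j\le(c+1)n\ell^2/\tau$. By (6), (10) and (G1),

$$\|\Phi_{S_1}^Tr\|^2=O(k\ell^3Y^2)=o(nY^2),\qquad \|Pr\|=o(Y). \tag{15}$$

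Put $y_0=(I-P)y$. Then $y_0^Tr=y^Tr+o(Y^2)$, and (13) gives

$$0\le\|r-y_0/2\|^2\le\|y_0\|^2/4-U+o(Y^2).$$

Hence $Y_1:=\max(\|y_0\|,2\sqrt U)$ satisfies $Y_1=\|y_0\|+o(Y)\le(1+o(1))Y$.

Now take $z=y-\Phi_{S_1}\mu_{S_1}-y_0/2\in H$. We have $\|z\|\ge\|(I-P)z\|=\|y_0\|/2$. By (13), $z-Z\theta=r-y_0/2+o(Y)$. Therefore (G5) gives

$$D:=\sqrt{Y_1^2/4+N}-\sqrt{Y_1^2/4-U}\le\sqrt{2\ell}\,\|\theta\|_1+o(Y+\sqrt N). \tag{16}$$

Write $D=d_1+d_2$, where

$$d_1=\sqrt{Y_1^2/4+N}-Y_1/2,\qquad d_2=Y_1/2-\sqrt{Y_1^2/4-U}.$$

Then $N=d_1(Y_1+d_1)$ and $U=d_2(Y_1-d_2)$. By Lemma 2.2, the infimum in (14) is at most $Y_1D$. Combining (14) and (16) with $\sqrt N\le D+Y_1/2$, we obtain

$$D\le\frac{1+o(1)}{1+\delta}\,D+o(Y).$$

Thus $D=o(Y)$, and so $N=o(Y^2)$. This means $\|\theta\|=o(\sqrt E)$, and (G2) gives $\|Z\theta\|=o(Y)$.

Define $e\in\mathbb R^S$ by $e_i=w_i-\mu_i$ on $S_1$ and $e_i=w_i$ on $S\setminus A$. We have shown that

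$$\|\mu-w\|\le\|e\|+o(\sqrt E),\qquad r=\varepsilon+\Phi_Se+o(Y).$$

Since $\|r\|=O(Y)$, (G1) gives $\|e\|=O(\sqrt E)$ and

$$\Phi_S^Tr=ne+o(n\sqrt E),\qquad \|r\|^2=n(\sigma^2+\|e\|^2)+o(nE). \tag{17}$$

As $E=O(\|w\|^2)$, it remains to prove that $\|e\|=o(\sqrt E)$.

**(iv) Under (8), every stationary point is accurate.** We have $f'\le c/(4\beta)$ and $s_j=o(1/\beta)$. Thus (3) and (10) give, for all $j$,

$$(\phi_j^Tr)^2=\tau^2q_j^2\le(1+o(1))\frac{c\tau m}{4}=(1+o(1))(1+\delta)^2\kappa(c)\,Em\ell.$$

By (8), $|\phi_j^Tr|\le\rho\,n\,w_{\min}$ for a constant $\rho<1$. Restricting (17) to $S\setminus A$ gives

$$\|w_{S\setminus A}\|\le\rho\,\|w_{S\setminus A}\|+o(\sqrt E).$$

Restricting it to $S_1$ and using (15) gives $\|e_{S_1}\|=o(\sqrt E)$. This proves (b).

**(v) Every global minimizer is accurate.** Let $(\gamma^\circ,\lambda^\circ)$ minimize $\mathcal L_0:=\mathcal L-y^T\Pi^{-1}y$, and let $\Pi^\circ$ be its covariance. This point satisfies (11) with $v_j=0$, so it also satisfies (12).

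Add $E$ to $\gamma_i^\circ$ for each $i\in S$. This raises $\mathcal L_0$ by at most

$$k\log(1+2nE/\tau)+kc\log(1+2E/\beta)=O(k\log m).$$

The data term at the new point equals

$$\min_u\ (y-\Phi_Su)^T(\Pi^\circ)^{-1}(y-\Phi_Su)+\|u\|^2/E.$$

Taking $u=w_S$ bounds it by $(1+o(1))n\sigma^2/\tau+1$. Since $\tau k\log m=o(nE)$, every global minimizer has $y^Tr=\tau V\le n\sigma^2+o(nE)$. By (13) and (17), it also has $y^Tr\ge n(\sigma^2+\|e\|^2)-o(nE)$. Hence $\|e\|=o(\sqrt E)$, which proves (a). □

## C. Proof of Theorem 3.2

*Proof.* We minimize a modified objective in which the true variances are constrained to be small. We then show that no constraint is active. All estimates are uniform in $c\ge c_0$ and $\beta>0$. Note that $T\ge1$, $T\asymp c$ and $x_*\asymp1$ in this range.

Fix a small constant $\eta\in(0,1/4)$, to be chosen in part (iv). Put

$$\bar s=(1+3\eta)\frac{n}{m\beta},\qquad \gamma_*=\frac{x_*}{\bar s},\qquad \nu=(1+\eta)\frac{Tx_*}{1+x_*}-\log(1+x_*).$$

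Then $\beta\bar s\to0$ and $\gamma_*/\beta\to\infty$. The equality case of Lemma 2.1 reads

$$\frac{Tx_*}{1+x_*}=x_*+c(1+x_*), \tag{18}$$

so $0<\nu\le T$.

Call a variance *off* if it lies in $[(1-\eta)\beta,2\beta]$, and *on* if it lies in $[\gamma_*,\infty)$. Define the nonnegative function

$$\tilde f(t)=\begin{cases}f(t)-f(\beta),&t\text{ off},\\ f(t)-f(\gamma_*)+\nu,&t\text{ on}.\end{cases}$$

Let $F$ be $\mathcal L$ with each $f(\gamma_j)$ replaced by $\tilde f(\gamma_j)$. Its feasible points $\omega=(\gamma,\lambda)$ have every variance in $S$ off, every null variance off or on, and $\lambda>0$. The feasible set is a finite union of disjoint boxes, and $F-\mathcal L$ is constant on each box. Thus $F$ has compact sublevel sets and attains its minimum $F_*$.

By (G1), every feasible $\Pi$ satisfies $\Pi\succeq(1-\eta-o(1))m\beta I$, even after two columns are deleted. In particular, $\phi_j^T\Pi^{-1}\phi_j\le\bar s$ for all these matrices and all $j$.

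**(i) At every minimizer of $F$, the null constraints are inactive.** No variance equals $(1-\eta)\beta$, because the derivative there is at most $\bar s-c\eta/\beta<0$.

Fix a null index $j$. As a function of $t=\gamma_j$, the objective is a constant plus

$$\psi(t)=\log(1+ts)-\frac{tQ^2}{1+ts}+\tilde f(t).$$

Here $s\le\bar s$ and $Q$ are computed with column $j$ deleted, and $|q_j|\le|Q|$.

Suppose that $j$ is off. Then

$$-2\beta Q^2\le\psi(\gamma_j)\le\psi(\gamma_*)\le\log(1+x_*)-\frac{\gamma_*Q^2}{1+x_*}+\nu.$$

This gives

$$Q^2\le(1+2\eta)T\bar s=o(c/\beta). \tag{19}$$

Hence $\gamma_j\ne2\beta$, since the derivative (3) would be positive there.

Suppose next that $\gamma_j=\gamma_*$, and put $x=\gamma_*s\le x_*$. The condition $\psi'(\gamma_*)\ge0$ gives $\gamma_*Q^2/(1+x)\le x+c(1+x)$. Since $\log(1+x)-x-c(1+x)$ is decreasing, (18) yields

$$\psi(\gamma_*)\ge\eta\,\frac{Tx_*}{1+x_*}\ge\eta c_0.$$

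This contradicts minimality, because $\psi(\beta)\le\beta\bar s=o(1)$. Thus every on variance is interior, and it satisfies $q_j^2=s_j+f'(\gamma_j)\le\bar s+c/\gamma_*\le T\bar s$.

In both cases $q_j^2\le(1+2\eta)T\bar s$. By (G4),

$$\|p\|^2\le(1+3\eta)\frac{T\bar s}{2\ell}. \tag{20}$$

Moreover, at most $n$ variances are on, by the concavity argument of Wipf & Rao (2004). Otherwise there is a nonzero $d$, supported on the on indices, with $\sum_jd_jq_j\phi_j=0$. Along $\gamma+td$, the vector $p$ and the data term are constant. The rest of $F$ is strictly concave near $t=0$, which is impossible at a minimizer.

**(ii) A fresh null column rarely lowers the minimum by much.** This is a leave-one-out argument of the type in Gärtner & Welzl (2001). Append an independent $g\sim\mathcal N(0,I_n)$ as one more null column, and keep all constants unchanged. Call the new objective $F^+$ and its minimum $F_*^+$.

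Apart from (20), part (i) uses only the first two statements of (G1). For the enlarged dictionary, these define an event of high probability that is symmetric in the null columns. On this event, at most $n$ null columns are on in *every* minimizer of $F^+$.

The null columns are exchangeable given $(\Phi_S,\phi_0)$, which determines $y$, $c$ and $\beta$. Hence $g$ is off in some minimizer with probability at least $1-n/(m-k+1)-o(1)$. In that case, deleting $g$ and using (19) gives

$$F_*\le F_*^++2\beta Q^2\le F_*^++T.$$

By Markov's inequality, with high probability over $(\Phi,\phi_0)$,

$$\mathbb P_g\big(F_*^+\ge F_*-T\ \text{ and }\ \|g\|^2\le(1+o(1))n\big)\ge\tfrac12. \tag{21}$$

**(iii) Near-minimizers have small correlation with a fresh vector.** For $J\subseteq S$ with $|J|\le2$, let $F_J$ be $F$ with the columns in $J$ deleted and $y$ unchanged. Write $\Pi_J$ for its covariance, and put $p_J=\Pi_J^{-1}y$. Restoring the deleted columns at variance $\beta$ raises the objective by at most $2\beta\bar s=o(1)$. Thus $\min F_J\ge F_*-o(1)$.

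Take any feasible $\omega$ for $F_J$. Let $u$ be a null column, or let $u=g$ on the event in (21). Add $\gamma_*uu^T$ to $\Pi_J$, and then restore the columns in $J$ at variance $\beta$. The result is feasible for $F$ or for $F^+$, so its value is at least $F_*-T$.

In this operation, the terms $\tilde f$ increase by at most $\nu+c\log2\le2T$. By (4), the other terms change by at most $\log2-\gamma_*(u^Tp_J)^2/2+o(1)$. Therefore

$$(u^Tp_J(\omega))^2\le C\bar s\,\big(T+F_J(\omega)-F_*\big). \tag{22}$$

Let $M$ be the largest value of $\beta q_i^2$ over all $i\in S$ and all minimizers of $F$. By (20), $M\le nT$. Our aim is to show that $M<c/4$.

At a minimizer of $F$ we have $p_J-p=\Pi_J^{-1}\sum_{i\in J}\gamma_iq_i\phi_i$. Hence

$$|u^T(p_J-p)|\le C\bar s\sqrt{\beta M}\qquad\text{whenever }\|u\|^2\le2n. \tag{23}$$

Deleting $J$ raises the data term by $\sum_{i\in J}\gamma_iq_i\,\phi_i^Tp_J$, which is at most $5M$ by (23). It raises no other term. So the restriction of any minimizer of $F$ satisfies $F_J\le F_*+5M$.

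For $\Delta>0$, define

$$K_J(\Delta)=\{p_J(\omega):F_J(\omega)\le\min F_J+\Delta\},\qquad W_J(\Delta,u)=\sup_{p'\in K_J(\Delta)}|u^Tp'|.$$

Let $r_J(\Delta)$ be the largest norm in $K_J(\Delta)$, and let $m_J(\Delta)$ be the smallest median of $W_J(\Delta,g)$ over $g$.

Suppose that $\Delta\ge5M+T$. Then $K_J(\Delta)$ contains the vector $p_J$ of every minimizer of $F$. Moreover, $F_J-F_*\le2\Delta$ on the sublevel set that defines it. Combining (22) with (G4) and with (21), we obtain

$$r_J(\Delta)\le C\sqrt{\bar s\Delta/\ell},\qquad m_J(\Delta)\le C\sqrt{\bar s\Delta}. \tag{24}$$

**(iv) The constraints on the true variances are inactive.** Put $w_0=\sigma$. For $i\in S$ and $j\in(S\cup\{0\})\setminus\{i\}$, define

$$\xi_{ij}=\frac{w_j\phi_i-w_i\phi_j}{\sqrt{w_i^2+w_j^2}},\qquad J=\{i,j\}\cap S.$$

The vector $\xi_{ij}$ is standard Gaussian. It is independent of the family formed by $w_i\phi_i+w_j\phi_j$ and all the other columns. Hence it is independent of the function $F_J$.

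The map $W_J(\Delta,\cdot)$ is $r_J(\Delta)$-Lipschitz. By Gaussian concentration and a union bound, with high probability

$$W_J(\Delta,\xi_{ij})\le m_J(\Delta)+3\,r_J(\Delta)\sqrt{\log m}$$

for all these pairs and all $\Delta\in\{T,2T,4T,\dots\}$ with $\Delta\le12nT$.

Take the smallest such $\Delta$ that is at least $5M+T$. It exists because $M\le nT$. Then (23) and (24) give, at every minimizer of $F$,

$$\sqrt\beta\,|\xi_{ij}^Tp|\le C\zeta\sqrt{M+T},\qquad \zeta^2:=\frac{n\log m}{m\ell}\le\frac nm+\frac1\ell\to0. \tag{25}$$

Next, we use the identity

$$E\phi_i=w_iy+\sum_{j\in(S\cup\{0\})\setminus\{i\}}w_j\sqrt{w_i^2+w_j^2}\;\xi_{ij}.$$

The absolute values of the coefficients in the sum total at most $E+w_{\max}\sqrt{(k+1)E}$. By (9) and (6),

$$\zeta^2\,(k+1)\,w_{\max}^2/E=O(k\log m/n)=o(1).$$

Thus (25) gives

$$\sqrt\beta\,|q_i|\le\frac{\sqrt\beta\,w_{\max}\|y\|\,\|p\|}{E}+o(1)\sqrt{M+T}.$$

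By (20) and (G1), the square of the first term on the right is at most

$$(1+o(1))(1+3\eta)^2\,\frac{c}{4\kappa(c)}\cdot\frac{n^2w_{\max}^2}{Em\ell}.$$

Since $\kappa(c)\ge\kappa(c_0)$, condition (9) lets us fix $\eta$ so that this is at most $\rho c/4$ for a constant $\rho<1$. Therefore

$$\sqrt M\le\sqrt{\rho c/4}+o(1)\sqrt{M+T}.$$

As $T=O(c)$, we get $M<c/4$ for large $n$. If a minimizer had $\gamma_i=2\beta$ for some $i\in S$, its derivative $s_i-q_i^2+c/(4\beta)$ would be positive, which is impossible.

**(v) The Min-Min method is trapped.** By parts (i) and (iv), every minimizer of $F$ lies in the interior of its box. It is therefore a local minimizer of $\mathcal L$.

Choose a box that contains a minimizer. By compactness of the sublevel sets, the least value $F_\partial$ of $F$ on the boundary of this box, within the open orthant, exceeds $F_*$. Let $\mathcal U$ be the set of points of the box with $F<F_\partial$. It is open and contains the minimizer.

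Consider a Min-Min step from a point of $\mathcal U$. By Section 2.3, $\mathcal L$ does not exceed its starting value along the segment to the next iterate. The segment therefore cannot meet the boundary of the box, and the next iterate lies in $\mathcal U$.

Finally, throughout the box, (G1) gives

$$\|\mu_S\|\le2\beta\,\|\Phi_S\|\,\|\Pi^{-1}\|\,\|y\|\le\frac{2+o(1)}{1-\eta}\cdot\frac nm\sqrt E\le3\,\frac nm\sqrt E.\qquad\square$$
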